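# A Short Proof of the Efficient Algorithm for Computing Derivatives

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The choice of a method for a smooth extremal problem depends on what its derivatives cost. Let a function $\varphi$ of $n$ variables be given by a finite sequence of basic operations, and let $t(\cdot)$ denote the cost of a computation. Kim, Nesterov, Skokov, and Cherkasskii [1] showed that

$$t(\varphi')=O(t(\varphi)),\qquad t(\varphi''u)=O(t(\varphi)),\qquad t(\varphi'')=O(n\,t(\varphi)), \tag{1}$$

where $u\in R^n$ is any direction. The operations must be differentiable for the first relation and twice differentiable for the others. Certain cost ratios of the operations, defined in Section 2, must be bounded.

The substance of this result is that a backward recursion produces the gradient. The costs then follow by counting. This article proves the recursion by differentiating one identity, which says that a program can be steered through any prescribed intermediate values by adding the appropriate correction to each instruction. Differentiating the same identity again gives the algorithm for second derivatives.

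Section 2 proves all four theorems of [1], with slightly weaker smoothness assumptions and no larger constants, and compares the proof with earlier ones. Section 3 turns briefly to extremal problems.

The algorithm, now called reverse-mode differentiation or backpropagation, was found several times; see Linnainmaa [2], Werbos [3], and, for the cost bound for rational functions, Baur and Strassen [4]. Its known proofs use induction on the program [1, 4, 5], sums over paths [6], or Lagrange multipliers and triangular systems [7–11]. The device of perturbing every instruction is taken from [1, 2], and appears in residual form in [12]. The correspondence between values and perturbations is used for layered networks by Goemaere et al. [13, Appendix C.2], who relate the gradients in two formulations of predictive coding.

The contribution here is the use of identity (5) below as the whole proof. I do not know an earlier proof in this form, although so elementary an observation may have been made before.

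## 2. The algorithm and its justification

Take a set $\Omega$ of basic operations $f_\alpha$, each a real function on a subset of $R^{m_\alpha}$. Let $N=n+s$ with $s\ge1$. A *program* assigns to each $k=n+1,\dots,N$ an operation $f_k=f_{\alpha_k}$ with $m_k=m_{\alpha_k}$ arguments, and addresses $j(k,1),\dots,j(k,m_k)\in\{1,\dots,k-1\}$. Addresses may repeat. For $y\in R^N$ put $z_k(y)=(y_{j(k,1)},\dots,y_{j(k,m_k)})$. The program computes

$$y_i=x_i\quad(i\le n),\qquad y_k=f_k(z_k(y))\quad(k=n+1,\dots,N),\qquad \varphi(x)=y_N. \tag{2}$$

Fix a point $\bar x$ at which the program can be run. Let $\bar y$ be the resulting vector, and let $\bar z_k=z_k(\bar y)$. The set $\omega_q=\{(k,i): j(k,i)=q\}$ lists the places where $y_q$ is used. All its members have $k>q$, so $\omega_N$ is empty. The algorithm computes the gradients $g_k=f_k'(\bar z_k)$, with components $g_k^i$, and then the numbers

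$$p_N=1,\qquad p_q=\sum_{(k,i)\in\omega_q}p_k\,g_k^i,\quad q=N-1,\dots,1. \tag{3}$$

A function differentiable at a point is understood to be defined near that point. It is twice differentiable there if it is differentiable nearby and its gradient is differentiable at the point. From calculus we use only the chain and product rules, including the fact that these smoothness properties, and the class $C^2$, are preserved by composition.

**Theorem 1.** *If each $f_k$ is differentiable at $\bar z_k$, then $\varphi$ is differentiable at $\bar x$ and $\varphi'(\bar x)=(p_1,\dots,p_n)$.*

*Proof.* Put $F_k(y)=f_k(z_k(y))$ for $k>n$ and $F_k=0$ for $k\le n$, so that $F_k$ involves only $y_1,\dots,y_{k-1}$. Let $\Psi(v)$ be the output $y_N$ of the program

$$y_k=v_k+F_k(y),\qquad k=1,\dots,N. \tag{4}$$

Then $\varphi(x)=\Psi(x,0)$. Being composed of additions and the $f_k$, the function $\Psi$ is differentiable at $\bar v=(\bar x,0)=\bar y-F(\bar y)$.

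For any vector $y\in R^N$ near $\bar y$, the input $v=y-F(y)$ makes (4) reproduce $y$, line after line. Hence

$$\boxed{\ \Psi\bigl(y-F(y)\bigr)=y_N.\ } \tag{5}$$

Differentiate (5) with respect to $y_q$ at $\bar y$. With $\delta$ the Kronecker symbol, the result is

$$\partial_q\Psi(\bar v)-\sum_{(k,i)\in\omega_q}\partial_k\Psi(\bar v)\,g_k^i=\delta_{qN}.$$

This is the recursion (3) that defines $p$. Thus $\partial_q\Psi(\bar v)=p_q$ for every $q$, and the cases $q\le n$ give the theorem. ∎

*Remark.* The hypotheses of [1] place each $\bar z_k$ in an open set on which $f_k$ is continuously differentiable and its "formal gradient" is the true one. Theorem 1 therefore contains Theorem 1 of [1]. The proof also identifies $p_q$ for $q>n$, and so gives the formula of [1] for the effect of errors $\Delta_q$ in the inputs and operations:

$$\Psi(\bar v+\Delta)=\varphi(\bar x)+\sum_{q=1}^Np_q\Delta_q+o(\|\Delta\|).$$

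We next count the cost in the model of [1], which charges for operations but not for addressing or copying. Let $T(\alpha)>0$ be the cost of $f_\alpha$, and $T_1(\alpha)$ the cost of its value together with its gradient. Let $\tau$ be the cost of one addition plus one multiplication. Put

$$T_\varphi=\sum_{k>n}T(\alpha_k),\qquad C=\sup_\alpha\frac{T_1(\alpha)}{T(\alpha)},\qquad \mu=\sup_\alpha\frac{m_\alpha\tau}{T(\alpha)}.$$

The values $\bar y_k$ and the vectors $g_k$ cost at most $CT_\varphi$. Each pair $(k,i)$ occurs exactly once in (3), so (3) costs at most $\tau\sum_k m_k\le\mu T_\varphi$. Adding the two bounds gives the following statement.

**Theorem 2.** *Under the assumption of Theorem 1, the algorithm computes $\varphi(\bar x)$ and $\varphi'(\bar x)$ at cost at most*

$$(C+\mu)\,T_\varphi. \tag{6}$$

The constants depend only on the basic operations and their costs. When they are finite, (6) is the first relation in (1).

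For the four arithmetic operations, the factor five stated in [1] is obtained by grouping the terms of (3) according to $k$. Start with $p_N=1$ and all other $p_q=0$. For $k=N,\dots,n+1$ make the following updates.

| Instruction | Updates | Operations |
|---|---|---|
| $y_k=y_a\pm y_b$ | $p_a\leftarrow p_a+p_k,\quad p_b\leftarrow p_b\pm p_k$ | 2 |
| $y_k=y_ay_b$ | $p_a\leftarrow p_a+p_k\bar y_b,\quad p_b\leftarrow p_b+p_k\bar y_a$ | 4 |
| $y_k=y_a/y_b$ | $r\leftarrow p_k/\bar y_b,\quad p_a\leftarrow p_a+r,\quad p_b\leftarrow p_b-r\bar y_k$ | 4 |

Each $p_k$ is complete when it is used, because only later instructions contribute to it. Together with (2), this makes at most $5s$ operations.

We pass to second derivatives. Let $H_k=f_k''(\bar z_k)$. For a direction $u\in R^n$, the algorithm of [1] supplements (2) and (3) with

$$\dot y_i=u_i\quad(i\le n),\qquad \dot y_k=\langle g_k,z_k(\dot y)\rangle,\quad \dot g_k=H_kz_k(\dot y)\quad(k=n+1,\dots,N), \tag{7}$$

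$$\dot p_N=0,\qquad \dot p_q=\sum_{(k,i)\in\omega_q}\bigl(\dot p_k\,g_k^i+p_k\,\dot g_k^i\bigr),\quad q=N-1,\dots,1. \tag{8}$$

**Theorem 3.** *If each $f_k$ is twice differentiable at $\bar z_k$, then $\varphi$ is twice differentiable at $\bar x$ and $\varphi''(\bar x)u=(\dot p_1,\dots,\dot p_n)$.*

*Proof.* By composition, $\Psi$ is twice differentiable at $\bar v$, and hence so is $\varphi$ at $\bar x$. We may now differentiate (5) at every $y$ near $\bar y$. Writing $P(y)=\Psi'(y-F(y))$, we obtain

$$P_q(y)-\sum_{(k,i)\in\omega_q}P_k(y)\,(\partial_if_k)(z_k(y))=\delta_{qN}.$$

Differentiate this at $\bar y$ in the direction $\dot y$, and call the derivative of $P$ in that direction $\dot P$. Since $P(\bar y)=p$, the result is (8) with $\dot P$ in place of $\dot p$. Therefore

$$\dot p=\dot P=\Psi''(\bar v)\bigl(\dot y-F'(\bar y)\dot y\bigr)=\Psi''(\bar v)\,(u,0),$$

where the last equality holds by (7). The first $n$ components of this vector form $\varphi''(\bar x)u$. ∎

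**Corollary.** *If every $f_k$ is of class $C^2$ on all of $R^{m_k}$, then $\varphi$ is of class $C^2$ on $R^n$, and (7), (8) give $\varphi''(\bar x)u$ for all $\bar x$ and $u$.*

Indeed, $\varphi$ is then a composition of $C^2$ functions, and Theorem 3 applies at every point.

Let $T_2(\alpha)$ be the joint cost of the value, gradient, and second-derivative matrix of $f_\alpha$. Let $T'_\alpha$ be the cost of the two products $\langle g,w\rangle$ and $Hw$ in dimension $m_\alpha$. (In [1] the charge for these two products is described as the cost of a quadratic function and its gradient.) Put

$$C'=\sup_\alpha\frac{T_2(\alpha)}{T(\alpha)},\qquad \mu'=\sup_\alpha\frac{T'_\alpha}{T(\alpha)}.$$

The quantities $\bar y_k,g_k,H_k,p_k$ do not depend on $u$, and together they cost at most $(C'+\mu)T_\varphi$. For one direction, (7) costs at most $\mu'T_\varphi$ and (8) at most $2\mu T_\varphi$. Counted directly, (7) and (8) need at most $m_k+m_k^2+2m_k$ multiplications and as many additions for each $k$. The whole matrix is obtained from the $n$ coordinate directions. This proves the last theorem.

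**Theorem 4.** *Under the assumption of Theorem 3:*

*(i) the vector $\varphi''(\bar x)u$ can be computed at cost at most*

$$(C'+\mu'+3\mu)\,T_\varphi; \tag{9}$$

*(ii) the matrix $\varphi''(\bar x)$ can be computed at cost at most*

$$(C'+\mu)\,T_\varphi+n\tau\sum_{k>n}m_k(m_k+3). \tag{10}$$

Bound (9) is bound (11) of [1]. Bound (10) is bound (12) of [1] without its term $\mu'T_\varphi$. If $C',\mu',\mu$ are finite, then (9) gives the second relation in (1), and $n$ applications of it give the third.

We conclude the section by stating in what sense the proof of Theorem 1 is simpler than the earlier ones.

The inductive proofs [1, 4, 5] introduce a sequence of partial perturbations or shortened programs, and show by a calculation that an assertion passes from each to the next. In [1] this also requires estimates of remainders. The proof by paths [6] first establishes a formula for the derivative and then regroups its terms. The present proof has one auxiliary function and one differentiation. Induction enters only through the facts that a finite composition is differentiable and that an explicit recursion determines its values.

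The shortest earlier proof known to me, and the closest, uses a triangular system or, equivalently, Lagrange multipliers [7–11]. Write $L=F'(\bar y)$, let $Y$ be the Jacobian of $y$ with respect to $x$, and let $E$ consist of the first $n$ columns of the identity matrix. After differentiability has been noted, that proof has three steps:

1. Differentiate the program to obtain the forward system $(I-L)Y=E$.
2. Recognize (3) as the transposed system $p^{T}(I-L)=e_N^{T}$.
3. Combine the two systems: $e_N^{T}Y=p^{T}(I-L)Y=p^{T}E$.

The proof by (5) needs neither the forward system nor the step that combines the two. The maps $v\mapsto y$ and $y\mapsto y-F(y)$ are mutually inverse, and so can be composed in two orders. The usual order gives the forward equations, which must then be transposed. The order in (5) gives the backward equations themselves, and (5) takes no calculation to verify. The saving is modest in length, since the triangular proof is already short, but it removes the duality argument on which that proof turns.

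## 3. Using the results in extremal problems

The applications discussed in [1] rest on the theorems above and carry over unchanged. We recall two. In the second, identity (5) can be used directly.

### 1. Newton directions

Suppose that the assumption of Theorem 3 holds, that $C',\mu',\mu$ are finite, and that $\varphi''(\bar x)$ is positive definite. In exact arithmetic, the conjugate gradient method solves a symmetric positive definite system of order $n$ in at most $n$ iterations. Each uses one matrix–vector product and $O(n)$ further operations [14]. By (9), the solution $d$ of $\varphi''(\bar x)d=-\varphi'(\bar x)$ therefore costs $O(nT_\varphi+n^2)$.

### 2. Discrete optimal control

Let $J(a)=h(\xi_K)$, where $\xi_0$ is fixed and $\xi_{t+1}=b_t(\xi_t,a)$ for $t=0,\dots,K-1$. Assume that $h$ and the vector functions $b_t$ are differentiable at the points of the trajectory considered. Let $\Psi(a,v_1,\dots,v_K)$ be the value of the objective when $v_{t+1}$ is added to the right side of step $t$. Treating $a,\xi_1,\dots,\xi_K$ as independent variables near the trajectory, we have, as in (5),

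$$\Psi\bigl(a,\ \xi_1-b_0(\xi_0,a),\ \dots,\ \xi_K-b_{K-1}(\xi_{K-1},a)\bigr)=h(\xi_K).$$

Let $\lambda_t$ be the gradient of $\Psi$ with respect to $v_t$ at $v=0$. Differentiating with respect to $\xi_K$, to $\xi_t$ for $1\le t<K$, and to $a$ gives

$$\lambda_K=h'(\xi_K),\qquad \lambda_t=(\partial_\xi b_t)^{T}\lambda_{t+1},\qquad J'(a)=\sum_{t=0}^{K-1}(\partial_ab_t)^{T}\lambda_{t+1}.$$

These are the classical adjoint system and gradient formula.
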